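# What is gained by leaving the diagonal in the method of projections onto convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel projection method usually projects the same point onto each of the given closed convex sets. Crombez proposed to project different points, that is, to leave the diagonal of the product space. We determine what this gains for deterministic methods, in the worst case over all dimensions and all numbers of intersecting sets. For a starting point within distance 1 of the intersection, we find exactly the least root mean square distance to the sets that $N$ steps on the diagonal can guarantee. It is asymptotic to $1/(\sqrt2\,N)$, against $1/(2N+1)$ without the restriction. Departures from the diagonal of size $1/(2k)$ at step $k$ give the whole gain, and departures of size $o(1/k)$ give asymptotically none of it. For linearly regular problems with a known constant $\kappa>1$, the best linear rate on the diagonal is $1-\sqrt2/\kappa+O(\kappa^{-2})$, and it is always worse than the unrestricted rate $(\kappa-1)/(\kappa+1)$.

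*Mathematics Subject Classification:* 65B99, 90C25, 90C60.

*Key words and phrases:* projections onto convex sets, product space, speed of convergence, optimal methods.

## 1. Introduction

Let $C_1,\dots,C_r$ be closed convex sets in $\mathbb R^m$ with nonempty intersection $C^*$, and let $P_j$ be the projection onto $C_j$. The convex feasibility problem asks us to approach $C^*$ by means of these projections; see [1] for a survey. The classical parallel method

$$x_{k+1}=x_k+\frac{\lambda_{k+1}}r\sum_{j=1}^r(P_jx_k-x_k)\tag{1}$$

applies all the projections to one point. In Pierra's formulation [13], it projects a point of the diagonal $\mathcal D$ of $(\mathbb R^m)^r$ onto the set $\mathcal F=C_1\times\dots\times C_r$.

In order to speed up (1), Crombez [2] allowed the point that is projected onto $\mathcal F$ to lie outside $\mathcal D$. He obtains it from an earlier point $Y$ by a relaxed projection

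$$Y+(1+\gamma)(P_{\mathcal D}Y-Y),\qquad\gamma>0,\tag{2}$$

and he damps $\gamma$ so that the distance to $\mathcal D$ at step $k$ is $O(1/k)$. In his experiments the improvement is often large. But (1) can also be accelerated on the diagonal, for instance by Nesterov's method [12]. We therefore ask the following question. *Does leaving the diagonal give a speed that no method on the diagonal can reach? If so, how large is the gain, and how far must one go to obtain it?*

We measure the error of a point $x$ by

$$\Delta(x)=\Big(\frac1r\sum_{j=1}^r|x-P_jx|^2\Big)^{1/2}\qquad\text{or by}\qquad d(x)=\operatorname{dist}(x,C^*).\tag{3}$$

For $\kappa>1$ we call the problem *$\kappa$-regular* if

$$d(x)\le\kappa\,\Delta(x)\qquad\text{for all }x\in\mathbb R^m.\tag{4}$$

This is the linear regularity of [1], with a mean in place of a maximum. Our methods are deterministic and use one projection onto each set per step. Worst cases are taken over all $m$ and $r$, with $d(x_0)\le1$.

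The answer involves the nonnegative numbers

$$s_0=0,\qquad s_k^2=\min_{a>0}\,(1+a)^2\Big(s_{k-1}^2+\frac1a\Big),\tag{5}$$

which grow like $\sqrt2\,k$. After $N$ steps on the diagonal, the best possible guarantee for $\Delta$ is exactly $1/(1+s_N)$. Without the restriction it is $1/(2N+1)$ (Theorem 1). So staying on the diagonal costs, asymptotically, a factor $\sqrt2$ in the number of steps.

The same factor appears for $\kappa$-regular problems when $\kappa$ is known and large, and there is a strict loss for every $\kappa$ (Theorem 2). For $\kappa=10$, say, the best asymptotic factor by which $d$ is reduced per step is $9/11=0.818\ldots$, whereas on the diagonal it lies between $0.865$ and $0.868$.

Finally, for the error $\Delta$, the order $1/k$ of the damping in [2] is the critical one. A distance $1/(2k)$ from $\mathcal D$ suffices for the full speed, while a distance $o(1/k)$ gives asymptotically the speed of the diagonal (Theorem 3).

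Let us compare this with earlier work. The function $\frac12\Delta^2$ is convex, and its gradient is 1-Lipschitz and costs one step on the diagonal. The method of Kim and Fessler [9], which by Drori [4] is exactly optimal for general smooth convex functions, therefore guarantees $\Delta\le(\sqrt2+o(1))/N$. Our method on the diagonal halves this bound. Our lower bound shows that nothing more is possible, even if the individual projections are used with variable weights and unlimited memory. Outside the diagonal, the order $1/N$ is known from averaged Peaceman–Rachford iterations [3].

The unrestricted values, which serve as our yardstick, are those of the linear theory: Chebyshev iteration [7] and Nemirovsky's lower bounds [10]. Fält and Giselsson obtained the corresponding linear rate with relaxed projections for two subspaces [5], and locally for manifolds and for convex sets with an identification property [6]. Local Chebyshev acceleration on manifolds is studied in [16], and different kinds of access to two affine subspaces are compared exactly in [17]. For affine sets, however, our unrestricted values can be attained on the diagonal (see Section 5). The loss that we find is a nonlinear effect.

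Our algorithms combine (2) with a coupling of sequences in the manner of Nesterov [12] and Güler [8]. The lower bounds use the device of Nemirovsky and Yudin [11] of choosing directions orthogonal to everything the method has tried. Adapting each of many components to a deterministic method is an idea found, for finite sums, in [15]. Our particular difficulty is that a method on the diagonal may still project any point it likes onto any single set. The construction must keep it from choosing a good point for many sets at once.

Section 2 fixes the notation and gives two algorithms, whose speed is estimated in Section 3. Section 4 contains the lower bounds and ends with the three theorems. Section 5 gives examples and states what is left open.

## 2. Description of the algorithms

On $(\mathbb R^m)^r$ we use the inner product $\langle\!\langle V,W\rangle\!\rangle=\frac1r\sum_j\langle v_j,w_j\rangle$ and its norm $\|\cdot\|$. The map $x\mapsto(x,\dots,x)$ is then an isometry, by which we identify $\mathbb R^m$ with $\mathcal D$. The projection $P_{\mathcal D}$ takes the mean of the components, and $P_{\mathcal F}$ applies $P_j$ to the $j$-th component. Thus $C^*=\mathcal F\cap\mathcal D$ and $\Delta(x)=\operatorname{dist}(x,\mathcal F)$.

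An *$N$-step method* is a deterministic rule that, given $m$, $r$ and $x_0$, chooses points $Z_1,\dots,Z_N\in(\mathbb R^m)^r$ and then an output $\hat x\in\mathbb R^m$. Each choice may depend in any way on the projections $P_{\mathcal F}Z_i$ of the points chosen before. The method is *diagonal* if it always chooses $Z_k\in\mathcal D$. We write

$$q_k=P_{\mathcal D}P_{\mathcal F}Z_k,\qquad E_k=q_k-P_{\mathcal F}Z_k,\qquad U_k=Z_k-P_{\mathcal D}Z_k.\tag{6}$$

The vectors $E_k$ and $U_k$ are orthogonal to $\mathcal D$.

Both algorithms use the following step. Fix $\gamma\in[0,1]$ and numbers $\nu_k\in[0,1)$ with $\nu_1=0$. Put $y_0=q_0=x_0$ and $E_0=0$. When $y_{k-1}\in\mathbb R^m$ is known, let

$$Z_k=(1-\nu_k)y_{k-1}+\nu_k(q_{k-1}+\gamma E_{k-1}),\qquad p_k=\frac{q_k-\nu_kq_{k-1}}{1-\nu_k}.\tag{7}$$

For $k\ge2$, the point $q_{k-1}+\gamma E_{k-1}$ is (2) with $Y=P_{\mathcal F}Z_{k-1}$. For $\gamma=0$ the step is diagonal.

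**Lemma 1.** *For every $w\in C^*$,*

$$(1-\nu_k)^2\langle y_{k-1}-p_k,\,w-p_k\rangle+\langle\!\langle E_k+\gamma\nu_kE_{k-1},\,E_k-\nu_kE_{k-1}\rangle\!\rangle\le0.\tag{8}$$

*Proof.* By convexity, $V=(1-\nu_k)w+\nu_k(q_{k-1}-E_{k-1})$ belongs to $\mathcal F$. Hence the two vectors

$$\begin{aligned}Z_k-P_{\mathcal F}Z_k&=(1-\nu_k)(y_{k-1}-p_k)+(E_k+\gamma\nu_kE_{k-1}),\\ V-P_{\mathcal F}Z_k&=(1-\nu_k)(w-p_k)+(E_k-\nu_kE_{k-1})\end{aligned}$$

have a nonpositive inner product. In each line the first term lies in $\mathcal D$ and the second in $\mathcal D^\perp$. □

**Lemma 2.** *If the problem is $\kappa$-regular, then $d(q_k)^2\le(\kappa^2-1)\|E_k\|^2$ for $k\ge1$.*

*Proof.* Let $w$ be the point of $C^*$ nearest to $q_k$. Put $t=\kappa^2/(\kappa^2-1)$ and $x=w+t(q_k-w)$. Then $d(x)=t\,d(q_k)$. Since $q_k-E_k\in\mathcal F$, (4) gives

$$\kappa^{-2}t^2d(q_k)^2\le\Delta(x)^2\le(t-1)^2d(q_k)^2+\|E_k\|^2.$$

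Finally, $\kappa^{-2}t^2-(t-1)^2=1/(\kappa^2-1)$. □

**Lemma 3.** *The minimum in (5) is attained at $a=1/(b_k-1)$, where $b_k\ge2$ and*

$$s_{k-1}^2=\frac{(b_k-1)(b_k-2)}2,\qquad s_k^2=\frac{b_k^3}{2(b_k-1)}.\tag{9}$$

*Moreover $s_1=2$, $s_k<2k$ for $k\ge2$, and $s_k=\sqrt2\,k+O(\log k)$.*

*Proof.* The function in (5) is strictly convex, with derivative $(1+a)\big(2s_{k-1}^2-(1-a)/a^2\big)$. This gives (9), and in particular $b_1=s_1=2$.

If $s=s_{k-1}>0$, the choice $a=1/(s+1)$ gives

$$s_k^2\le(s+2)^2\,\frac{s^2+s+1}{(s+1)^2}<(s+2)^2.$$

By (9) we have $\sqrt2\,s_{k-1}\le b_k-\frac32$ and $\sqrt2\,s_k\ge b_k+\frac12$, and in both cases the difference is $O(1/b_k)$. So $s_k-s_{k-1}\ge\sqrt2$. It follows that $b_k$ grows at least linearly, and that $s_k-s_{k-1}=\sqrt2+O(1/k)$. □

**Algorithm A** (arbitrary problems). Choose one of two sets of parameters:

(i) on the diagonal: $\gamma=0$, $\nu_k=1-2/b_k$, $\sigma_k=s_k$;

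(ii) off the diagonal: $\gamma=1$, $\nu_k=1-1/k$, $\sigma_k=2k$.

For $k=1,\dots,N$, perform (7) and put $y_k=2p_k-y_{k-1}$. The output is

$$\hat x=\frac{y_N+\sigma_Nq_N}{1+\sigma_N}.$$

**Algorithm B** ($\kappa$-regular problems). Choose $\gamma\in[0,1]$, and define $\varphi>0$ by

$$\sinh^2\varphi=\frac{1+\gamma}{2(\kappa^2-1)}.$$

Put $\alpha_k=\cosh2k\varphi$, $\beta_k=\sinh2k\varphi$, $c_k=\cosh(2k-1)\varphi$ and $\nu_k=\beta_{k-1}/\beta_k$. For $k=1,\dots,N$, perform (7) and put

$$x_k=p_k+\frac{\alpha_{k-1}}{\alpha_k}(p_k-x_{k-1}),\qquad y_k=\frac{(\alpha_k\cosh\varphi)\,x_k+(\beta_k\sinh\varphi)\,q_k}{c_{k+1}}.$$

The output is $x_N$.

In neither algorithm do the steps depend on $N$ or on $d(x_0)$.

## 3. Convergence of the constructed sequences

### A. Arbitrary problems

**Lemma 4.** *Algorithm A satisfies $\Delta(\hat x)\le d(x_0)/(1+\sigma_N)$. In case (ii) it also satisfies $\|U_k\|\le d(x_0)/(2k)$ for all $k$.*

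*Proof.* Let $w$ be the point of $C^*$ nearest to $x_0$, and put $b=2/(1-\nu_k)$. The definition of $y_k$ and (8) give

$$\begin{aligned}|y_k-w|^2-|y_{k-1}-w|^2&=4\langle y_{k-1}-p_k,w-p_k\rangle\\&\le-\langle\!\langle bE_k+\gamma(b-2)E_{k-1},\,bE_k-(b-2)E_{k-1}\rangle\!\rangle.\end{aligned}$$

In case (ii) we have $b=2k$, and the last expression equals $\sigma_{k-1}^2\|E_{k-1}\|^2-\sigma_k^2\|E_k\|^2$.

In case (i) we have $b=b_k$, and (9) shows that $b(b-2)=2s_{k-1}(b^2-s_k^2)^{1/2}$. The last expression is then

$$-b^2\|E_k\|^2+b(b-2)\langle\!\langle E_k,E_{k-1}\rangle\!\rangle\le s_{k-1}^2\|E_{k-1}\|^2-s_k^2\|E_k\|^2.$$

In both cases, summation yields

$$|y_k-w|^2+\sigma_k^2\|E_k\|^2\le d(x_0)^2.\tag{10}$$

The point $\big(w+\sigma_N(q_N-E_N)\big)/(1+\sigma_N)$ lies in $\mathcal F$, and it differs from $\hat x$ by $(y_N-w+\sigma_NE_N)/(1+\sigma_N)$. Since $E_N\perp\mathcal D$, (10) gives the first assertion. In case (ii) we have $U_k=\sigma_{k-1}E_{k-1}/(2k)$, so (10) also gives the second. □

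### B. Regular problems

Let $T_N$ denote the Chebyshev polynomial of degree $N$.

**Lemma 5.** *On a $\kappa$-regular problem, Algorithm B satisfies*

$$d(x_N)\le d(x_0)\Big/T_N\Big(\frac{\kappa^2+\gamma}{\kappa^2-1}\Big).$$

*Proof.* Since $\cosh2\varphi=(\kappa^2+\gamma)/(\kappa^2-1)$, the denominator is $\alpha_N$. Consider the affine functions

$$f_k(w)=4c_k^2\langle y_{k-1}-p_k,w-p_k\rangle+(\kappa^2-1)\big(\beta_k^2\|E_k\|^2-\beta_{k-1}^2\|E_{k-1}\|^2\big).$$

Multiply (8) by $\beta_k^2/\sinh^2\varphi$, and use $\beta_k-\beta_{k-1}=2c_k\sinh\varphi$ together with the identity

$$\langle\!\langle V+\gamma W,V-W\rangle\!\rangle=\tfrac{1+\gamma}2\big(\|V\|^2-\|W\|^2\big)+\tfrac{1-\gamma}2\|V-W\|^2.$$

This shows that $f_k\le0$ on $C^*$.

Now let $w\in\mathbb R^m$ be arbitrary, and put $\xi_k=\alpha_k(x_k-w)$ and $\zeta_k=\beta_k(q_k-w)$. By the addition formulas, the recursions take the form

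$$\begin{aligned}\xi_k&=-\xi_{k-1}+2c_k\cosh\varphi\,(p_k-w),\\ \zeta_k&=\zeta_{k-1}+2c_k\sinh\varphi\,(p_k-w),\\ c_k(y_{k-1}-w)&=\cosh\varphi\;\xi_{k-1}+\sinh\varphi\;\zeta_{k-1}.\end{aligned}\tag{11}$$

Hence $|\xi_k|^2-|\zeta_k|^2$ changes at step $k$ by $4c_k^2\langle y_{k-1}-p_k,w-p_k\rangle$. Summing, we obtain for all $w\in\mathbb R^m$

$$\sum_{k=1}^Nf_k(w)=\alpha_N^2|x_N-w|^2-\beta_N^2|q_N-w|^2-|x_0-w|^2+(\kappa^2-1)\beta_N^2\|E_N\|^2.\tag{12}$$

The points of $C^*$ nearest to $q_N$ and to $x_0$ may be different, so we split this sum into two parts. Taking $w=p_k$ in (11), we find

$$\begin{aligned}\alpha_k\beta_k(q_k-x_k)-\alpha_{k-1}\beta_{k-1}(q_{k-1}-x_{k-1})&=(\alpha_k-\alpha_{k-1})\zeta_{k-1}+(\beta_k+\beta_{k-1})\xi_{k-1}\\&=2c_k\sinh\big((2k-1)\varphi\big)\,(y_{k-1}-p_k).\end{aligned}\tag{13}$$

Put $\tau_k=\tanh(2N\varphi)\tanh((2k-1)\varphi)\in[0,1]$. By (13), the gradient of $\sum\tau_kf_k$ is $2\beta_N^2(q_N-x_N)$. Using (12) and $\alpha_N^2=1+\beta_N^2$, we can therefore write

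$$\begin{aligned}\sum\tau_kf_k(w)&=\beta_N^2\big(|x_N-w|^2-|q_N-w|^2\big)+G_1,\\ \sum(1-\tau_k)f_k(w)&=|x_N-w|^2-|x_0-w|^2+G_2,\end{aligned}$$

where the constants satisfy $G_1+G_2=(\kappa^2-1)\beta_N^2\|E_N\|^2$.

Both functions are nonpositive on $C^*$. We evaluate the first at the point nearest to $q_N$ and the second at the point nearest to $x_0$. Adding the results gives

$$\alpha_N^2d(x_N)^2\le d(x_0)^2+\beta_N^2\big(d(q_N)^2-(\kappa^2-1)\|E_N\|^2\big).$$

By Lemma 2 the last term is nonpositive. □

## 4. Limits on the speed of convergence

Throughout this section the starting point is the origin.

### A. Methods on or near the diagonal

Fix $\omega\ge0$ and $\eta\in(0,1]$, and put $\mu=1+\eta^2$. Let $a_k$ and $l_k$ $(1\le k\le N+1)$ be positive numbers such that

$$\sum_{k=1}^{N+1}l_k^2\le1,\qquad a_{N+1}\ge\omega^2,\qquad(1+\mu a_k)^2a_{k+1}l_{k+1}^2\le(a_k-\omega^2)l_k^2\quad(k\le N).\tag{14}$$

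We work in $\mathbb R^n\times\mathbb R^r$ with $n=(r+1)(N+1)$, and write its points as $z=(x,v)$. The $j$-th coordinate of $v$ is $v_j$, and the other coordinates form the vector $v^{(j)}$. For orthonormal vectors $u_1,\dots,u_{N+1}\in\mathbb R^n$ with span $L$, put

$$e_k(x)=l_k-\langle x,u_k\rangle,\qquad h_k(x)=\Big(\omega^2\sum_{i<k}e_i(x)^2+a_ke_k(x)^2\Big)^{1/2}.$$

Given numbers $\theta_{ij}\in[0,1]$, we define the closed convex sets

$$C_j^k=\big\{(x,v)\in L\times\mathbb R^r:\ |v^{(j)}|\le\eta v_j,\ \ \theta_{ij}h_i(x)\le v_j\ \text{ for }i\le k\big\},\qquad C_j=C_j^{N+1}.\tag{15}$$

All of them contain $z^*=(w,0)$, where $w=\sum l_ku_k$, and $|z^*|\le1$.

The $k$-th step will disclose only $u_k$. A method could hope to learn more from $C_j$ by projecting a point of positive *depth*

$$D_j(z)=\big(-v_j-\eta|v^{(j)}|\big)_+.$$

We answer such an attempt by weakening the later constraints of $C_j$. A single point has positive depth for only a few $j$, so a diagonal method leaves most of the sets unweakened.

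**Lemma 6.** *Let $k\le N$, and let $z=(x,v)$ with $x\perp u_k,\dots,u_{N+1}$. Put*

$$\chi=\big(1-D_j(z)\sqrt{a_k}/l_k\big)_+,$$

*and suppose that $\theta_{ij}\le\chi\theta_{kj}$ for all $i>k$. Then $P_jz$ is the projection of $z$ onto $C_j^k$. It is determined by $z$, $u_1,\dots,u_k$ and $\theta_{1j},\dots,\theta_{kj}$.*

*Proof.* Let $(x',v')$ be the projection of $z$ onto $C_j^k$. The inequalities defining $C_j^k$ do not involve $u_{k+1},\dots,u_{N+1}$. So $x'$ lies in the span of $u_1,\dots,u_k$, and $(x',v')$ depends only on the stated data. We must show that $(x',v')\in C_j$.

The inequalities hold strictly when $v^{(j)}=0$ and $v_j$ is large. Hence the Kuhn–Tucker conditions hold in $L\times\mathbb R^r$ [14, §28]. Let $t_0\ge0$ be the multiplier of $|v^{(j)}|\le\eta v_j$, and let $t_i\ge0$ be that of $\theta_{ij}h_i\le v_j$. The conditions for $v$ give

$$v_j'-v_j=\eta t_0+t_1+\dots+t_k,\qquad t_0\ge|v^{(j)}-v'^{(j)}|\ge|v^{(j)}|-\eta v_j'.$$

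It follows that $t_k\le\mu v_j'+D_j(z)$. If $t_k>0$, then $v_j'=\theta_{kj}h_k(x')$. So in all cases

$$t_k\le\mu h_k(x')+D_j(z).$$

Among $h_1,\dots,h_k$, only $h_k$ varies in the direction $u_k$. Therefore $|\langle x',u_k\rangle|\le t_k|g|$, where $g$ is the $u_k$-component of a subgradient of $h_k$ at $x'$. We have $|g|\le\sqrt{a_k}$ and $h_k(x')|g|=a_k|e_k(x')|$, also when $h_k(x')=0$. Thus

$$|l_k-e_k(x')|\le\mu a_k|e_k(x')|+D_j(z)\sqrt{a_k},$$

and so $(1+\mu a_k)|e_k(x')|\ge\chi l_k$. With (14) this gives

$$\chi^2a_{k+1}l_{k+1}^2\le(a_k-\omega^2)\,e_k(x')^2.\tag{16}$$

For $i>k$ we have $e_i(x')=l_i$. Hence (16) implies $\chi h_{k+1}(x')\le h_k(x')$, and (14) implies $h_{i+1}(x')\le h_i(x')$ for $k<i\le N$. For all $i>k$ we conclude that

$$\theta_{ij}h_i(x')\le\chi\theta_{kj}h_{k+1}(x')\le\theta_{kj}h_k(x')\le v_j'.\qquad\square$$

Write $\theta_j=\theta_{N+1,j}$ and $\bar\theta=\frac1r\sum_j\theta_j$.

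**Lemma 7.** *For every $N$-step method, the $u_k$ and $\theta_{ij}$ can be chosen so that, on the problem (15), the $\mathbb R^n$-part of the output is orthogonal to $u_{N+1}$, and*

$$\bar\theta\ge1-\frac{2N}{\eta^2r}-2\sum_{k=1}^N\frac{\sqrt{a_k}}{l_k}\,\|U_k\|.\tag{17}$$

*Proof.* Put $\theta_{1j}=1$. Suppose that the method has chosen $Z_k=(z_{k1},\dots,z_{kr})$. We take a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $\mathbb R^n$-parts of all $z_{ij}$ with $i\le k$. We return the projections described in Lemma 6, and put

$$\chi_{kj}=\big(1-D_j(z_{kj})\sqrt{a_k}/l_k\big)_+,\qquad\theta_{k+1,j}=\chi_{kj}\theta_{kj}.$$

At the end we choose $u_{N+1}$ in the same way, and orthogonal also to the $\mathbb R^n$-part of the output. The dimension $n$ is large enough for these choices. By Lemma 6, all the returned points are the true projections onto the final sets $C_j$.

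Let $z=(x,v)$ be the mean of $z_{k1},\dots,z_{kr}$. If $D_j(z)>0$, then $v_j^2>\eta^2|v|^2/\mu$, and this holds for at most $2/\eta^2$ indices $j$. For the other indices we have $D_j(z_{kj})\le2|z_{kj}-z|$. The mean over $j$ of $|z_{kj}-z|$ is at most $\|U_k\|$. Hence

$$\frac1r\sum_j(1-\chi_{kj})\le\frac2{\eta^2r}+2\,\frac{\sqrt{a_k}}{l_k}\,\|U_k\|.$$

Since $\theta_j=\prod_k\chi_{kj}\ge1-\sum_k(1-\chi_{kj})$, we obtain (17). □

**Lemma 8.** *Let $r\ge50$, and let $z=(x,v)\in\mathbb R^n\times\mathbb R^r$. If $x\perp u_{N+1}$, then*

$$\bar\theta\,\sqrt{a_{N+1}}\;l_{N+1}\le\Big(\sqrt{1+a_{N+1}}+\frac2{\sqrt r}\Big)\Delta(z).\tag{18}$$

*If $\omega>0$ and $K=(\omega^{-2}+\eta^2)^{1/2}$, then for every $z$*

$$\bar\theta\,|z-z^*|\le\Big(\sqrt{1+K^2}+\frac{2(1+K)}{\sqrt r}\Big)\Delta(z).\tag{19}$$

*Proof.* For a fixed $j$, let $(x',v')=P_jz$ and $d_j=|z-P_jz|$. The mean of the $d_j$ is at most $\Delta(z)$, and the mean of the $|v_j|$ is at most $|v|/\sqrt r$. We have

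$$|v|\le|v_j|+|v^{(j)}-v'^{(j)}|+v_j'\le2|v_j|+\sqrt2\,d_j.$$

Averaging over $j$ and using $r\ge50$ gives $|v|\le2\Delta(z)$. So the mean of the $|v_j|$ is at most $2\Delta(z)/\sqrt r$.

If $x\perp u_{N+1}$, the last constraint of $C_j$ gives

$$\theta_j\sqrt{a_{N+1}}\;l_{N+1}\le\sqrt{a_{N+1}}\,|x-x'|+v_j'\le\sqrt{1+a_{N+1}}\;d_j+|v_j|.$$

Averaging yields (18).

If $\omega>0$, then $h_{N+1}(x')\ge\omega|x'-w|$, and hence $\theta_j|(x'-w,v'^{(j)})|\le Kv_j'$. Therefore

$$\theta_j|z-z^*|\le|v_j|+|(x-x',v^{(j)}-v'^{(j)})|+Kv_j'\le\sqrt{1+K^2}\;d_j+(1+K)|v_j|.$$

Averaging yields (19). □

### B. Unrestricted methods

Here affine sets suffice. We adapt the classical argument for linear equations [10].

**Lemma 9.** *For every $N$-step method there is a problem with affine sets and $d(x_0)=1$ on which $\Delta(\hat x)\ge1/(2N+1)$. For every $\kappa>1$ there is also such a problem that is $\kappa$-regular and on which*

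$$d(\hat x)\ge1\Big/T_N\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big).$$

*Proof.* Let $A=\operatorname{diag}(t_0,\dots,t_N)$ with $0<t_0<\dots<t_N\le1$. Put $S=A^{1/2}$ and $B=(I-A)^{1/2}$, and let $w\in\mathbb R^{N+1}$ be a unit vector. For an integer $n\ge2$, consider the space of points $(x,v_1,\dots,v_n)$ with all components in $\mathbb R^{N+1}$. In it we take the $2n$ affine sets

$$C_i^\pm=\{S(x-w)=\pm Bv_i,\ \ v_l=0\text{ for }l\ne i\}.$$

Put $e=S(x-w)\mp Bv_i$. The projection onto $C_i^\pm$ replaces $x$ by $x-Se$, replaces $v_i$ by $v_i\pm Be$, and sets the other components to zero. In the mean of the squared distances the mixed terms cancel, so

$$\Delta^2\ge|S(x-w)|^2+\Big(1-\frac1n\Big)\sum_i|v_i|^2.\tag{20}$$

The only common point is $(w,0)$. The problem is $\kappa$-regular if $t_0\ge\kappa^{-2}$ and $n$ is large.

Let $\mathcal K_k$ be the span of $w,Aw,\dots,A^{k-1}w$, and put $\mathcal V_k=A\mathcal K_k\times(BS\mathcal K_k)^n$, so that $\mathcal V_0=\{0\}$. Each projection maps $\mathcal V_{k-1}$ into $\mathcal V_k$.

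We present to the method the images of these sets under a linear isometry $J$ into a space of large dimension. This preserves $\kappa$-regularity. After the method has chosen $Z_k$, we define $J$ on $\mathcal V_k\ominus\mathcal V_{k-1}$, with range orthogonal to all components of $Z_1,\dots,Z_k$. At the end we define $J$ on $\mathcal V_N^\perp$, with range orthogonal to all these components and to $\hat x$.

Then $J^Tz\in\mathcal V_{k-1}$ for each component $z$ of $Z_k$. So the required projection $JP_{C_i^\pm}J^Tz$ is already determined at step $k$. Moreover $J^T\hat x\in\mathcal V_N$. Hence there is a polynomial $Q$ of degree at most $N$, with $Q(0)=1$, such that

$$\Delta(\hat x)\ge|SQ(A)w|,\qquad d(\hat x)\ge|Q(A)w|.$$

It remains to choose $A$ and $w$. Let $\varepsilon$ be the asserted lower bound. Put $g_i=\sqrt{t_i}$ in the first case and $g_i=1$ in the second. Define a polynomial $Q^*$ of degree $N$ with $Q^*(0)=1$ by

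$$Q^*(\sin^2\psi)=\varepsilon\,\frac{\sin(2N+1)\psi}{\sin\psi},\qquad\text{respectively}\qquad Q^*(t)=\varepsilon\,T_N\Big(\frac{\kappa^2+1-2\kappa^2t}{\kappa^2-1}\Big).$$

There are nodes $t_0<\dots<t_N$ in $(0,1]$, respectively in $[\kappa^{-2},1]$, with $g_iQ^*(t_i)=(-1)^i\varepsilon$.

Lagrange interpolation gives numbers $\Lambda_i>0$ such that $Q(0)=\sum(-1)^i\Lambda_iQ(t_i)$ for all $Q$ of degree at most $N$. Put $w_i^2=\varepsilon\Lambda_i/g_i$. Taking $Q=Q^*$ shows that $|w|=1$. For every $Q$ with $Q(0)=1$ we then have

$$\varepsilon\le\sum_iw_i^2g_i|Q(t_i)|\le\Big(\sum_iw_i^2g_i^2Q(t_i)^2\Big)^{1/2}.\qquad\square$$

### C. The results

Let $\varepsilon_N$ be the infimum, over all $N$-step methods, of the supremum of $\Delta(\hat x)$ over all problems with $d(x_0)\le1$. Let $\rho_N(\kappa)$ be the corresponding value for the error $d(\hat x)$ and for $\kappa$-regular problems; here the method may depend on $\kappa$. In both cases $m$ and $r$ are arbitrary. We write $\varepsilon_N^{\mathcal D}$ and $\rho_N^{\mathcal D}(\kappa)$ when only diagonal methods are admitted.

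**Theorem 1.** *For deterministic methods, with $m$ and $r$ arbitrary, and for every $N\ge1$,*

$$\varepsilon_N^{\mathcal D}=\frac1{1+s_N},\qquad\varepsilon_N=\frac1{1+2N}.$$

*Algorithm A attains both values. The ratio $\varepsilon_N^{\mathcal D}/\varepsilon_N$ exceeds 1 for $N\ge2$ and tends to $\sqrt2$.*

*Proof.* In view of Lemmas 3, 4 and 9, only the lower bound for $\varepsilon_N^{\mathcal D}$ remains.

Take $\omega=0$, $a_k=1/(b_k-1)$ for $k\le N$, and $a_{N+1}=1/s_N$. Write $H_k=\sqrt{a_k}\,l_k$, and determine the $l_k$ by $H_k=(1+\mu a_k)H_{k+1}$ and $\sum l_k^2=1$. Then (14) holds. For a diagonal method all $U_k$ vanish. Letting $r\to\infty$ in (17) and (18), we obtain

$$\varepsilon_N^{\mathcal D}\ge\frac{H_{N+1}}{\sqrt{1+a_{N+1}}}.$$

The right-hand side is continuous in $\mu$. Since $\eta>0$ is arbitrary, we may evaluate it at $\mu=1$. There, (5) gives by induction

$$\sum_{i\le k}l_i^2=s_k^2H_{k+1}^2\qquad(k\le N).$$

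Hence $1=(s_N^2+s_N)H_{N+1}^2$, and so $H_{N+1}^2/(1+a_{N+1})=(1+s_N)^{-2}$. □

**Theorem 2.** *Let $\kappa>1$, put $\omega_0^2=1/(\kappa^2-1)$, and let*

$$\varrho(\kappa)=\max_{a>\omega_0^2}\frac{\sqrt{1-\omega_0^2/a}}{1+a}.$$

*For deterministic methods that know $\kappa$, with $m$ and $r$ arbitrary, and for every $N\ge1$,*

$$\varrho(\kappa)^N\le\rho_N^{\mathcal D}(\kappa)\le1\Big/T_N\Big(\frac{\kappa^2}{\kappa^2-1}\Big),\qquad\rho_N(\kappa)=1\Big/T_N\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big).$$

*Thus $\rho_N(\kappa)^{1/N}\to(\kappa-1)/(\kappa+1)$ as $N\to\infty$. The lower and upper limits of $\rho_N^{\mathcal D}(\kappa)^{1/N}$ are strictly larger than this number, and both are $1-\sqrt2/\kappa+O(\kappa^{-2})$ as $\kappa\to\infty$.*

*Proof.* The upper bounds are Lemma 5 with $\gamma=0$ and $\gamma=1$. The lower bound for $\rho_N$ is Lemma 9.

For the remaining bound, fix $a>\omega_0^2$. Choose $\omega\in(\omega_0,\sqrt a)$, and then $\eta$ so small that $1+\omega^{-2}+\eta^2<\kappa^2$. Put $t=\sqrt{1-\omega^2/a}\,/(1+\mu a)$ and

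$$a_k=a,\quad l_k^2=(1-t^2)t^{2k-2}\quad(k\le N),\qquad a_{N+1}=a(1-t^2),\quad l_{N+1}=t^N.$$

These numbers satisfy (14). Let the method be diagonal and let $r$ be large. Then (17) and (19) show that the problem of Lemma 7 is $\kappa$-regular, with $C^*=\{z^*\}$. The output is at distance at least $l_{N+1}=t^N$ from $z^*$. Letting $\eta\to0$ and then $\omega\to\omega_0$, and maximizing over $a$, we obtain $\rho_N^{\mathcal D}(\kappa)\ge\varrho(\kappa)^N$.

The choice $a=1/(\kappa-1)$ gives

$$\varrho(\kappa)\ge\frac{\kappa-1}{\sqrt{\kappa(\kappa+1)}}>\frac{\kappa-1}{\kappa+1}.$$

For large $\kappa$, the choice $a=\omega_0/\sqrt2$ gives $\varrho(\kappa)\ge1-\sqrt2/\kappa+O(\kappa^{-2})$. The $N$-th root of the upper bound tends to $(\kappa^2-\sqrt{2\kappa^2-1})/(\kappa^2-1)$, which has the same expansion. □

**Theorem 3.** *Let $\delta=(\delta_k)$ be a sequence of nonnegative numbers. Define $\varepsilon_N^\delta$ like $\varepsilon_N$, with $m$ and $r$ arbitrary, but admit only deterministic methods that satisfy $\operatorname{dist}(Z_k,\mathcal D)\le\delta_k$ for $k\le N$ on all problems with $d(x_0)\le1$.*

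(i) *If $\delta_k\ge1/(2k)$ for all $k$, then $\varepsilon_N^\delta=1/(2N+1)$ for all $N$.*

(ii) *If $k\delta_k\to0$, then $N\varepsilon_N^\delta\to1/\sqrt2$.*

*Proof.* Part (i) follows from Lemmas 4 and 9. In part (ii), the upper bound follows from $\varepsilon_N^\delta\le\varepsilon_N^{\mathcal D}$.

For the lower bound, fix $\eta$, take $\omega=0$ and $M=N+1$, and put

$$l_k^2=\frac1{1+2\eta}\Big(\frac1M+\frac\eta{\sqrt{kM}}\Big),\qquad H_1=\frac1{\eta M},\qquad a_k=\frac{H_k^2}{l_k^2},\qquad H_{k+1}=\frac{H_k}{1+\mu a_k}.$$

Since $\sum_{k\le M}k^{-1/2}\le2\sqrt M$, condition (14) holds. As $H_k\le H_1$, we have $a_k\le(1+2\eta)/(\eta^2M)$, which tends to 0 uniformly in $k$. From

$$H_{k+1}^{-2}-H_k^{-2}=\frac{2\mu+\mu^2a_k}{l_k^2}$$

we therefore obtain

$$H_{N+1}^{-2}\le\big(\eta^2+2\mu(1+2\eta)+o(1)\big)M^2.$$

Furthermore, since $k\delta_k\to0$,

$$\sum_{k=1}^N\frac{\sqrt{a_k}}{l_k}\,\delta_k=\sum_{k=1}^N\frac{H_k\delta_k}{l_k^2}\le\frac{1+2\eta}{\eta^2\sqrt M}\sum_{k=1}^N\sqrt k\,\delta_k\longrightarrow0.$$

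Choose $r$ depending on $N$ so that $r/N\to\infty$. Then the right-hand side of (17) tends to 1, uniformly over the admitted methods. Now (18) gives

$$\liminf_{N\to\infty}N\varepsilon_N^\delta\ge\big(\eta^2+2\mu(1+2\eta)\big)^{-1/2}.$$

Let $\eta\to0$. □

## 5. Examples and concluding remarks

Table 1 lists the first values in Theorem 1, computed from (9).

| $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $1/\varepsilon_N^{\mathcal D}$ | 3 | 4.520 | 5.999 | 7.460 | 8.911 |
| $1/\varepsilon_N$ | 3 | 5 | 7 | 9 | 11 |

*Table 1.*

As a first example, let all the sets be affine, and let $w$ be the point of $C^*$ nearest to $x_0$. Then $x-\frac1r\sum_jP_jx=A(x-w)$ for a symmetric matrix $A$ with $0\le A\le I$, and $\Delta(x)=|A^{1/2}(x-w)|$. Apply (1), taking for the $\lambda_k$ the reciprocals of the zeros of a polynomial $Q^*$ from Lemma 9. This gives $x_N-w=Q^*(A)(x_0-w)$, and hence attains $\varepsilon_N$, respectively $\rho_N(\kappa)$, on the diagonal. So problems with planes, such as the third example of [2], cannot exhibit the worst-case gap of Theorems 1 and 2.

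Our second example shows that two sets suffice against methods that move only along averaged displacements. Suppose that each $Z_k$, and the output, lies in $x_0$ plus the span of the earlier vectors $q_i-Z_i$. This covers (1) with arbitrary relaxations, and its variants with momentum. In $\mathbb R^{N+1}\times\mathbb R$, take $x_0=0$ and

$$C_\pm=\{(x,v):\ \pm v\ge h_k(x)\text{ for all }k\},$$

with the parameters of the proof of Theorem 1 at $\mu=1$. These sets are polyhedra.

The two projections of a point $(x,0)$ are mirror images of each other, so the method never leaves the hyperplane $v=0$. The proof of Lemma 6 applies without the multiplier $t_0$, and with $\mu=\chi=1$. Hence the output is orthogonal to $u_{N+1}$. Its distance to each set is then at least $H_{N+1}/\sqrt{1+a_{N+1}}=1/(1+s_N)$.

Against arbitrary diagonal methods, our examples depend on the method, and the number of sets is large compared with $N$. We have not determined the optimal speed for a fixed number of sets or for randomized methods, nor the exact linear rate on the diagonal for a fixed $\kappa$. We also make no claim about the worst case of the particular algorithm in [2]. Our results concern the two choices underlying it: to leave the diagonal, and to do so by a distance of order $1/k$.
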